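\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\renewcommand{\thesection}{\Roman{section}}
\def\Tr{\mathrm{Tr}}\def\Re{\mathrm{Re}}\def\rT{\mathrm{T}}\def\rd{\mathrm{d}}\def\re{\mathrm{e}}
\def\br{\mathbf{r}}
\def\cE{\mathcal{E}}\def\cJ{\mathcal{J}}\def\cG{\mathcal{G}}\def\cO{\mathcal{O}}
\def\cD{\mathcal{D}}\def\cT{\mathcal{T}}\def\cH{\mathcal{H}}\def\fA{\mathfrak{A}}
\def\mT{\mathbb{T}}\def\mK{\mathbb{K}}\def\mR{\mathbb{R}}\def\mC{\mathbb{C}}

\title{\bf Exponential Near-Optimality of Locally Optimal Coherent Quantum Filters under Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies mean square optimal coherent quantum filtering for a stable, physically realizable linear quantum plant. For a fixed filter order $q$, the problem is nonconvex, and its stationary points were characterized by Vladimirov and Petersen. We show that local optimality implies near-global optimality. Suppose the plant output has a nonsingular spectral density, the $r$-dimensional filter output has a nonsingular quantum Ito matrix, and the filter noise has dimension at least $2r+2$. Then the cost of \emph{every} local minimum of order $q$ exceeds the infimum over linear coherent filters of \emph{all} orders by at most $K\gamma^q$, where $K$ and $\gamma<1$ depend only on the problem data. For a scalar estimate, the bound holds for every observable stationary point which satisfies a spectral radius condition on its Lagrange multiplier. For outputs consisting of conjugate pairs of quadratures, it holds for observable local minima which pass a frequency-domain test.
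\end{abstract}

\section{Introduction}

A coherent quantum filter is an open quantum system which is driven by the output field of a plant and reproduces some of the plant variables without measuring them. Its coefficients must satisfy quadratic physical realizability (PR) constraints \cite{JNP,SP}. Because of these constraints, coherent filters and controllers are usually designed by local methods, such as solving the stationarity equations or gradient descent \cite{SVP}. It is therefore important to know how much can be lost by stopping at a local minimum.

The coherent quantum filtering (CQF) problem considered here was posed by Vladimirov and Petersen \cite{VP}. Their main theorem describes the stationary points of a given order by algebraic equations. They made these equations more explicit by assuming that two Gramian blocks are nonsingular and that a certain matrix $N$ has spectral radius less than one. For a related formulation, Vladimirov \cite{V} showed that stationary linear observers remain stationary under a class of nonlinear variations. These are first-order results, which do not compare the cost of a stationary filter with the optimal cost.

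Such comparisons are known for several classical problems. Zheng and Tang \cite{ZT} proved that nonminimal local minima of the LQG cost, and hence all full-order local minima, are global. In scalar rational $H^2$ approximation, critical points generically converge to the target as the degree grows \cite{BOW}; see \cite{BSY} for their asymptotics. In low-rank matrix optimization with a smooth strongly convex objective, a sufficient excess of rank removes spurious local minima \cite{Zh}. None of these settings has PR constraints.

In the present paper, we strengthen the theorem of \cite{VP} to a global performance guarantee. Under rank conditions on the plant and filter outputs, and with one spare noise channel, all local minima of order $q$ are within $K\gamma^q$ of the infimum over all orders (Theorem~\ref{thm1}). Nothing is assumed about their poles, gains or cost. The nondegeneracy assumptions of \cite{VP} then hold automatically at every local minimum which is not global. For scalar estimates, the equations and assumptions of \cite{VP} already imply the bound, without local minimality. Theorem~\ref{thm2} is a conditional version for outputs which violate the rank condition because they consist of conjugate pairs.

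The proof associates with a stationary filter a residual $R$, which is the gradient of a Lagrange function in the Hardy space. We show that $|R|^2$ is comparable to a trigonometric polynomial whose degree is logarithmic in $1/\|R\|_\infty$, whatever the filter order. A dimension count then gives a direction of negative curvature unless $q$ is at most a constant multiple of this logarithm. Three tools are borrowed. Moving a hidden pole is adapted from \cite{ZT}. Deducing singular value decay from a low-rank matrix equation is the displacement method, see \cite{BT}. Local Dirichlet integrals are taken from function theory \cite{RS}.

\section{Physically Realizable Plant and Filter}\label{sec:sys}

As in \cite{VP}, the plant and the filter are governed by
\begin{align*}
 \rd x&=Ax\,\rd t+B\,\rd w, & \rd y&=Cx\,\rd t+D\,\rd w,\\
 \rd\xi&=a\xi\,\rd t+b\,\rd\omega+e\,\rd y, & \rd\eta&=c\xi\,\rd t+d\,\rd\omega .
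\end{align*}
The vectors $x,y,\xi,\eta$ have dimensions $n,p,q,r$. The coefficients are real, $A$ and $a$ are Hurwitz, $DD^\rT=I$, and $d$ is a fixed matrix of full row rank. The independent vacuum noises $w,\omega$ have even dimensions $m_1,m_2$ and Ito matrices $\Omega_j=I+iJ_j$, where $J_j=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. Put
\[
 \Delta:=DJ_1D^\rT,\quad J_d:=dJ_2d^\rT,\quad \cJ:=\mathrm{diag}(\Delta,J_2),\quad
 \beta:=[\,e\ \ b\,],\quad \delta:=[\,0\ \ d\,].
\]
The commutation relations of $x$ and $\xi$ are specified by nonsingular real antisymmetric matrices $\Theta_1$ and $\Theta$. The plant satisfies $A\Theta_1+\Theta_1A^\rT+BJ_1B^\rT=0$ and $\Theta_1C^\rT+BJ_1D^\rT=0$. The filter is PR if
\begin{equation}\label{PR}
 a\Theta+\Theta a^\rT+\beta\cJ\beta^\rT=0,\qquad \Theta c^\rT+\beta\cJ\delta^\rT=0 .
\end{equation}

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\br(\cdot)$ for the spectral radius. For matrix functions on the imaginary axis,
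\[
 \int X:=\frac1{2\pi}\int_{\mR}X(i\nu)\,\rd\nu,\qquad
 \langle X,X'\rangle:=\int\Tr(XX'^*),\qquad \|X\|_\infty:=\sup_\nu\|X(i\nu)\|,
\]
and $\|X\|_2^2:=\langle X,X\rangle$. For rational functions, $X^*(s):=X(-\bar s)^*$ and $X^\sharp(s):=\overline{X(\bar s)}$. We call $X$ \emph{real} if $X^\sharp=X$. A proper rational function is \emph{stable} (\emph{antistable}) if it has no poles in the closed right (left) half-plane. The orthogonal projections of $L^2$ onto the Hardy spaces $H^2_\pm$ of these half-planes are $\Pi_\pm$.

With $\Phi:=(sI-a)^{-1}$ and $\Phi_A:=(sI-A)^{-1}$, define
\[
 Z:=c\Phi\beta,\qquad W:=\delta+Z,\qquad Y:=D+C\Phi_AB,\qquad S:=\mathrm{diag}(YY^*,I_{m_2}).
\]
The first equation in \eqref{PR} alone gives
\begin{equation}\label{defect}
 \Phi\beta\cJ\beta^\rT\Phi^*=\Phi\Theta+\Theta\Phi^*,\qquad
 W\cJ W^*=J_d+H_0-H_0^*,\quad H_0:=c\Phi(\Theta c^\rT+\beta\cJ\delta^\rT).
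\end{equation}
Hence a PR filter satisfies (cf.\ \cite{SP})
\begin{equation}\label{PRf}
 W\cJ W^*=J_d,\qquad W\cJ\beta^\rT\Phi^*=c\Phi\Theta .
\end{equation}
In the same way $YJ_1Y^*=\Delta$, so that $\pm i\cJ\preccurlyeq S$ on the imaginary axis. Throughout the paper we assume that
\begin{equation}\label{A}
 Y(i\nu)\ \text{has full row rank for all }\nu\in\mR .
\end{equation}
Then $S$ and $S^{-1}$ are bounded. Condition \eqref{A} is automatic if $\det\Delta\ne0$, in particular if $y$ consists of conjugate pairs of quadratures.

Two elementary facts will be used repeatedly. For stable strictly proper $X$, convolution of the impulse responses gives
\begin{equation}\label{proj}
 \Pi_+(X^*c\Phi)=\Big(\int X^*c\Phi\Big)\Phi,\qquad \Pi_+(\Phi\beta X^*)=\Phi\int\Phi\beta X^* .
\end{equation}
For Hermitian matrices,
\begin{equation}\label{tr}
 \pm X_1'\preccurlyeq X_1,\quad \pm X_2'\preccurlyeq X_2\quad\Longrightarrow\quad|\Tr(X_1'X_2')|\le\Tr(X_1X_2).
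\end{equation}

\section{Coherent Quantum Filtering Problem and Its Stationary Points}

Given real matrices $F$ and $G$, with $G$ of full column rank, the CQF problem of order $q$ is to minimize
\[
 \cE:=\tfrac12\lim_{t\to+\infty}\mathbf E\big((Fx-Gc\xi)^\rT(Fx-Gc\xi)\big)
\]
over $(a,b,c,e)$, with $a$ Hurwitz, subject to \eqref{PR}. Let $G_0:=(G^\rT G)^{1/2}$. Replacing $(c,d,F,G)$ by $(G_0c,G_0d,G_0^{-1}G^\rT F,I)$ preserves \eqref{PR} and changes $\cE$ by a constant. We therefore take $G=I_r$. Then
\begin{equation}\label{cost}
 2\cE=\|F\Phi_AB\|_2^2-2\Re\langle T,Z\rangle+\langle ZS,Z\rangle,\qquad T:=[\,F\Phi_ABY^*\ \ 0\,].
\end{equation}

Let $P$ and $Q$ be the controllability and observability Gramians of the triple
\[
 \begin{bmatrix}A&0\\eC&a\end{bmatrix},\qquad\begin{bmatrix}B&0\\eD&b\end{bmatrix},\qquad[\,F\ \ -c\,],
\]
partitioned according to $(x,\xi)$. We have $P_{22}=\int\Phi\beta S\beta^\rT\Phi^*\succcurlyeq\pm i\Theta$, and hence $P_{22}\succ0$. The kernel of $Q_{22}$ is the unobservable subspace of $(a,c)$.

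By \cite[Theorem 1]{VP}, a PR filter is stationary if and only if there are real matrices $\Xi=-\Xi^\rT$ and $\Gamma$ such that
\begin{align}
 Q_{21}P_{12}+Q_{22}P_{22}&=\Xi\Theta,\label{sa}\\
 Q_{22}b&=\Xi bJ_2+\Gamma dJ_2,\label{sb}\\
 cP_{22}-FP_{12}&=-\Gamma^\rT\Theta,\label{sc}\\
 (QP)_{21}C^\rT+Q_{21}BD^\rT+Q_{22}e&=\Xi e\Delta .\label{se}
\end{align}
The left-hand sides are the Frechet derivatives of $\cE$ in $a,b,c,e$. By \cite[Lemma 4]{VP}, a stationary filter also satisfies
\begin{equation}\label{sym}
 a^\rT\Xi+\Xi a=c^\rT\Gamma^\rT-\Gamma c .
\end{equation}
If $Q_{22}\succ0$, put $N:=Q_{22}^{-1}\Xi$. Then $\br(N)\le\rho$ means that $\pm i\Xi\preccurlyeq\rho Q_{22}$. The explicit equations of \cite{VP} are obtained under the assumptions $P_{22}\succ0$, $Q_{22}\succ0$ and $\br(N)<1$.

A \emph{local minimum} is understood with respect to the matrices $(a,b,c,e)$, for fixed $q$, $m_2$, $d$ and $\Theta$, and need not be strict. Since $\det\Theta\neq0$, the constraints \eqref{PR} have a surjective derivative in $(a,c)$. Thus they define a manifold, and local minima are stationary. An antisymmetric matrix near $\Theta$ is reduced to $\Theta$ by a change of filter variables near the identity. A local minimum therefore remains one if $\Theta$ is allowed to vary.

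\section{Near-Optimality of Local Minima}

Let $\cE_*$ be the infimum of $\cE$ over PR filters of all orders. These competing filters may also use any number of additional vacuum channels, with $d$ padded by zero columns. The main result concerns the case
\begin{equation}\label{I}
 d\,\Omega_2d^\rT\succ0 .
\end{equation}
This holds whenever the output quadratures commute ($J_d=0$), and so always for $r=1$. If $m_2\ge2r$, it holds for an open dense set of matrices $d$.

\begin{thm}\label{thm1}
Suppose \eqref{A} and \eqref{I} hold. There are constants $K>0$ and $\gamma\in(0,1)$, depending only on the plant and on $F,G,d$, such that
\begin{equation}\label{main}
 0\le\cE-\cE_*\le K\gamma^q
\end{equation}
for every order $q$ and for each of the following filters of order $q$:
\begin{itemize}
\item[(a)] every local minimum, if $m_2\ge2r+2$;
\item[(b)] every local minimum with $Q_{22}\succ0$ and $\br(N)\le1$;
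\item[(c)] every stationary point with $Q_{22}\succ0$ and $\br(N)\le1$, if $r=1$.
\end{itemize}
In case (a), either $\cE=\cE_*$, or else $Q_{22}\succ0$ and $\br(N)\le\gamma$.
\end{thm}

If $\eta$ consists of conjugate pairs of quadratures, then \eqref{I} fails, but $\det J_d\ne0$. In that case a filter determines the rational function
\begin{equation}\label{LamII}
 \Lambda:=\Lambda_+-\Lambda_+^*,\qquad \Lambda_+:=-\Pi_+\big((ZS-T)W^*\big)J_d^{-1}.
\end{equation}

\begin{thm}\label{thm2}
Suppose \eqref{A} holds, $\det J_d\neq0$ and $0<\rho<1$. Then \eqref{main} holds, with constants which also depend on $\rho$, for every local minimum such that $Q_{22}\succ0$ and the function \eqref{LamII} satisfies $\|\Lambda\|_\infty\le\rho$.
\end{thm}

As in \cite{VP}, existence of a minimum of a given order is not asserted. We make no claim about the case $\det J_d\ne0$ when both \eqref{I} and the test of Theorem~\ref{thm2} fail.

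In the proofs, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the data listed in the theorems. They never depend on the filter or its order.

\section{Multiplier Functions and the Residual}

A \emph{multiplier function} of a stationary filter is a strictly proper rational $r\times r$ function $\Lambda$, without imaginary poles, such that
\[
 \Lambda^*=-\Lambda,\qquad \int\Lambda c\Phi=\Gamma^\rT .
\]
The associated gradient and \emph{residual} are
\[
 \cG:=ZS-T+\Lambda W\cJ,\qquad R:=\Pi_+\cG .
\]
Let $\cO:=\{c\Phi v:v\in\mC^q\}$ and $\cD(E):=E\cJ W^*+W\cJ E^*$. A real direction $(\dot a,\dot\beta,\dot c)$ gives rise to the first two Taylor coefficients of $Z$:
\begin{equation}\label{Z12}
 Z_1=(\dot c+c\Phi\dot a)\Phi\beta+c\Phi\dot\beta,\qquad Z_2=(\dot c+c\Phi\dot a)\Phi(\dot\beta+\dot a\Phi\beta).
\end{equation}

\begin{lem}\label{lem:res}
Let $\Lambda$ be a multiplier function of a stationary filter.
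\begin{itemize}
\item[(a)] We have $\Xi=-\int\Phi^*c^\rT\Lambda c\Phi$ and
\begin{equation}\label{orth}
 \int\Phi^*c^\rT R=0,\qquad\int R\beta^\rT\Phi^*=0,\qquad\int\Phi^*c^\rT R\beta^\rT\Phi^*=0 .
\end{equation}
The functions $RZ^*$ and $RW^*$ are stable.
\item[(b)] If another PR filter has transfer function $Z+E$ and cost $\cE'$, then
\begin{equation}\label{gap}
 2(\cE'-\cE)=2\Re\langle R,E\rangle+\langle ES+\Lambda E\cJ,E\rangle ,
\end{equation}
where $|\Tr(\Lambda E\cJ E^*)|\le\|\Lambda\|\Tr(ESE^*)$ at each frequency.
\item[(c)] For every real direction, $\cD(Z_1)=H-H^*$, where $H$ is real and has columns in $\cO$. If the filter is a local minimum, $Q_{22}\succ0$ and $\cD(Z_1)=0$, then
\begin{equation}\label{second}
 2\Re\langle R,Z_2\rangle+(1+\|\Lambda\|_\infty)\langle Z_1S,Z_1\rangle\ge0 .
\end{equation}
\end{itemize}
\end{lem}

The proof is given in Appendix~\ref{app:res}. To construct a multiplier function under \eqref{I}, let the $m_2/2$ columns of $V$ be an orthonormal basis of the eigenspace $J_2V=iV$. Put
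\[
 V_0:=\begin{bmatrix}0\\V\end{bmatrix},\qquad d_+:=dV,\qquad b_+:=bV,\qquad M:=Q_{22}-i\Xi ,
\]
where $V_0$ has $p+m_2$ rows. Since $2d_+d_+^*=d\,\overline{\Omega}_2d^\rT$, condition \eqref{I} says that $d_+$ has a right inverse $d_+^\dagger$, which we fix. Define
\[
 \kappa:=b_+d_+^\dagger,\qquad \Upsilon:=WV_0d_+^\dagger=I+c\Phi\kappa .
\]

\begin{lem}\label{lem:mult}
Suppose \eqref{I} holds and a stationary filter has $M\succcurlyeq0$. Then $\Upsilon^{-1}$ is stable, and
\begin{equation}\label{Ups}
 W\cJ V_0=i\Upsilon d_+,\qquad M=\int\Phi^*c^\rT(\Upsilon\Upsilon^*)^{-1}c\Phi .
\end{equation}
Let $\Lambda_0:=i(I-(\Upsilon\Upsilon^*)^{-1})$ and $\Sigma_0:=-iV_0d_+^\dagger\Upsilon^{-1}$. Then $\Lambda:=(\Lambda_0+\Lambda_0^\sharp)/2$ is a real multiplier function which depends only on $Z$. With $\Sigma:=(\Sigma_0+\Sigma_0^\sharp)/2$,
\begin{equation}\label{gauge}
 W\cJ\Sigma=I,\qquad R\Sigma=0,
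\end{equation}
and $\|\Lambda(i\nu)\|\le1-\|\Upsilon\|_\infty^{-2}+2\|\Sigma_0\|_\infty|R(i\nu)|$ for all $\nu$.
\end{lem}

\begin{lem}\label{lem:deg}
Suppose \eqref{I} holds and $m_2\ge2r+2$. Then every local minimum has $M\succcurlyeq0$. If its matrix $Q_{22}$ is singular, then $\cE=\cE_*$.
\end{lem}

These lemmas are proved in Appendices~\ref{app:mult} and~\ref{app:deg}. When $Q_{22}\succ0$, the inequality $M\succcurlyeq0$ is equivalent to $\br(N)\le1$. Lemma~\ref{lem:deg} thus reduces part (a) of Theorem~\ref{thm1} to part (b).

\section{Bounds Independent of the Filter Order}

We call a stationary filter with $Q_{22}\succ0$ \emph{regular} in either of two cases:
\begin{itemize}
\item[(I)] \eqref{I} holds and $\br(N)\le1$, with $\Lambda$ and $\Sigma$ as in Lemma~\ref{lem:mult};
\item[(II)] $\det J_d\ne0$ and $\|\Lambda\|_\infty\le\rho$, with $\Lambda$ as in \eqref{LamII} and $\Sigma:=W^*J_d^{-1}$.
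\end{itemize}
The variable $z:=(1+s)/(1-s)$ identifies the left half-plane with the unit disc, and the extended imaginary axis with the unit circle $\mT$. We call a function \emph{uniformly H\"older} if its supremum and its H\"older constant of exponent $1/2$ in $z$ are $O(1)$.

\begin{lem}\label{lem:reg}
There is a constant $\rho_0<1$ with the following property. For every regular filter, $\Lambda$ is a real multiplier function, \eqref{gauge} holds, the functions $Z,\Lambda,\cG,R$ are uniformly H\"older on $\mT$, and
\begin{equation}\label{reg}
 \br(N)\le\rho_0,\qquad\cE+\|\Sigma\|_\infty\lesssim1,\qquad\|\Lambda(z)\|\le\rho_0+O(|R(z)|)\quad(z\in\mT).
\end{equation}
In case (I), also $\|\Upsilon\|_\infty+\|\Upsilon^{-1}\|_\infty\lesssim1$.
\end{lem}

The proof is given in Appendix~\ref{app:reg}. If $R=0$, then $\cE=\cE_*$ by \eqref{gap} and \eqref{reg}. We therefore consider regular filters with $R\ne0$, and put
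\[
 \varepsilon:=\max_{\mT}|R|,\qquad k:=\ln(2+1/\varepsilon).
\]
The aim is to show that $q\lesssim k$. The difficulty is that many poles of the filter might gather near a point of $\mT$ where $R$ is very small. The next lemma provides a weight of low degree which compensates for all such points.

\begin{lem}\label{lem:key}
For a regular filter with $R\neq0$, the following hold.
\begin{itemize}
\item[(a)] $|R(i\nu)|^2\lesssim(1+\nu^2)^{-1}$.
\item[(b)] There is a nonnegative trigonometric polynomial $\chi$ of degree $O(k)$, with real coefficients, such that $|R|^2\asymp\chi$ on $\mT$.
\item[(c)] For $0<\alpha\le1$, let $1/g$ be a real polynomial in $z$ of degree $O(k)$, without zeros in the closed disc, such that $|g|^{-2}=\chi+\alpha$ on $\mT$ (the Fej\'er--Riesz factor). Then the Hankel operator $\Pi_+gZ\Pi_-$ is the sum of an operator of rank $O(k)$ and an operator of norm $O(1)$, uniformly in $\alpha$.
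\end{itemize}
\end{lem}

The proof is given in Appendix~\ref{app:key}. Note that $|g|\gtrsim1$ and $|gR|\lesssim1$ on $\mT$. Since $\cO$ is finite-dimensional and $\chi/(\chi+\alpha)\to1$ almost everywhere as $\alpha\to0$, we can and do choose $\alpha$, for each filter, so small that
\begin{equation}\label{low}
 \int|gR|^2|f|^2\gtrsim\|f\|_2^2\qquad\text{for all }f\in\cO .
\end{equation}

\section{Combining the Residual with the Second-Order Condition}\label{sec:proof}

An operator attached to each regular filter is called \emph{negligible} if, for every $\tau>0$, it has norm at most $\tau$ on a subspace of codimension at most $K_\tau k$, where $K_\tau$ does not depend on the filter. This is a condition on singular values. It is preserved by sums, adjoints and multiplication by operators of norm $O(1)$. Operators of rank $O(k)$ are negligible.

Let $\fA$ be the class of functions $u$, attached to the filters, such that $\|u\|_\infty\lesssim1$ and $g[\Pi_+,u]$ is negligible. Here functions act by multiplication, and matrix functions are treated entrywise. Also put
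\[
 U:=I-c\Phi Q_{22}^{-1}c^\rT,\qquad R_1:=U^*R,\qquad
 \cT:=I-(W\cJ)^*\big(W\cJ(W\cJ)^*\big)^{-1}W\cJ .
\]
The function $U$ is the standard inner function with $\cO=H^2_+\ominus UH^2_+$. Thus $U^*\cO\subset H^2_-$, and the orthogonal projection onto $\cO$ is $\Pi_\cO=\Pi_+-U\Pi_+U^*$. By \eqref{orth}, $R_1$ is stable. The values of $\cT$ are orthogonal projections with $\cT\cJ W^*=0$. The inverse in the definition of $\cT$ is $O(1)$ by \eqref{gauge}. The same relations give $R=R\cT(I-\Sigma W\cJ)$, so that
\begin{equation}\label{RT}
 |R_1\cT|=|R\cT|\asymp|R| .
\end{equation}

\begin{lem}\label{lem:neg}
The functions $Z$, $R$, $R_1$, $\cT$, their adjoints and their products belong to $\fA$. If $u\in\fA$ is scalar, then $[\Pi_+,u]\bar g$ and $[\Pi_\cO,u]$ are negligible.
\end{lem}

\begin{proof}
By \eqref{sym} and $a^\rT Q_{22}+Q_{22}a=-c^\rT c$, the matrix
\[
 Na-aN=Q_{22}^{-1}(a^\rT\Xi+\Xi a)+Q_{22}^{-1}c^\rT cN
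\]
has rank at most $3r$. As a function of $s$, $g$ is antistable of degree $O(k)$. Hence $g(a)$ is defined and $[N,g(a)]$ has rank $O(k)$. By \eqref{sa}, $P_{22}-N\Theta$ has rank at most $n$. It follows that $g(a)P_{22}-Ng(a)\Theta$ has rank $O(k)$. With $X:=Q_{22}^{1/2}g(a)P_{22}^{1/2}$, this says that
\[
 X-\big(Q_{22}^{-1/2}\Xi Q_{22}^{-1/2}\big)X\big(P_{22}^{-1/2}\Theta P_{22}^{-1/2}\big)
\]
has rank at most some $l\lesssim k$. The factors in parentheses have norms at most $\rho_0$ and $1$. The singular values therefore satisfy $\sigma_{j+l}(X)\le\rho_0\sigma_j(X)$.

We have $\Pi_+(gZ)=cg(a)\Phi\beta$, and $P_{22}$ is comparable to the controllability Gramian of $(a,\beta)$ by \eqref{A}. So the singular values of $X$ are comparable to those of $\Pi_+gZ\Pi_-$. By Lemma~\ref{lem:key}(c), $\sigma_j(X)\lesssim1$ for some $j\lesssim k$. Iterating the decay inequality shows that $\Pi_+gZ\Pi_-$ is negligible.

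Since $[\Pi_+,g]$ has rank $O(k)$, the factor $g$ may be moved across $\Pi_\pm$ at the cost of a negligible operator. As $[\Pi_+,Z]=\Pi_+Z\Pi_-$, we get $Z\in\fA$. For the same reason, in the definition of $\fA$ the factor $g$ may be placed on either side. It may also be replaced by $\bar g$, since $|\bar g/g|=1$.

Consequently, $\fA$ is closed under adjoints. By the Leibniz rule for commutators, it is closed under sums, products and inverses of size $O(1)$. It contains $S$ and $T$, whose commutators with $\Pi_+$ have rank $O(1)$. If $u\in\fA\cap L^2$ and $u_+:=\Pi_+u$ is $O(1)$, then $u_+\in\fA$, because $[\Pi_+,u_+]=\Pi_+[\Pi_+,u]\Pi_-$. The formulas for $\Lambda$ and Lemma~\ref{lem:reg} now give $\Lambda,\cG,R,\cT\in\fA$. Next, $[\Pi_+,R_1]=\Pi_+U^*[\Pi_+,R]$, so $R_1\in\fA$. Finally, for scalar $u\in\fA$, the operator $[\Pi_+,u]$ is negligible because $|g|\gtrsim1$, and $[\Pi_\cO,u]=[\Pi_+,u]-U[\Pi_+,u]U^*$.
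\end{proof}

The next lemma corrects a direction which violates the linearized PR constraint.

\begin{lem}\label{lem:cor}
Consider a regular filter and a real function $H$ with columns in $\cO$. In case (I), there is a real $L'$ with columns in $\cO$ such that $\cD(L')=H^*-H$ and $\|L'\|_2\lesssim\|H\|_2$. In case (II), $\cD(H'W)=H^*-H$ for $H':=-HJ_d^{-1}$.
\end{lem}

\begin{proof}
Case (II) follows from \eqref{PRf}. In case (I), put
\[
 X:=\tfrac12\Upsilon\,\Pi_+\big(\Upsilon^{-1}(H^*-H)\Upsilon^{-*}\big).
\]
Then $X$ is stable, $\|X\|_2\lesssim\|H\|_2$, and $X\Upsilon^*-\Upsilon X^*=(H^*-H)/2$. The last identity shows that $U^*X=U^*(\Upsilon X^*+(H^*-H)/2)\Upsilon^{-*}$ is antistable. Hence $X$ has columns in $\cO$. By \eqref{Ups}, the function $L_0:=-iX(V_0d_+^\dagger)^*$ satisfies $L_0\cJ W^*=X\Upsilon^*$. Take $L':=L_0+L_0^\sharp$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
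By Lemma~\ref{lem:deg}, only regular filters need be considered. The last assertion of Theorem~\ref{thm1} follows from \eqref{reg} on taking $\gamma\ge\rho_0$. As noted above, we may assume $R\neq0$.

\emph{Step 1: $q\lesssim k$ if $r=1$.} For $f\in\cO$, we have $R^*f=R_1^*U^*f\in H^2_-$, and so $gR^*f=-g[\Pi_+,R^*]f$. The operator on the right is negligible. For $r=1$, $|gR^*f|=|gR||f|$, so \eqref{low} bounds this operator from below on the $q$-dimensional space $\cO$. Hence $q\lesssim k$.

\emph{Step 2: test functions for arbitrary $r$.} Let the filter be a local minimum. Fix an entry $u$ of $R_1\cT$ and write it as $u=\ell^\rT R_1v^*$, where $\ell$ is a coordinate vector in $\mR^r$ and $v$ is a row of $\cT$. For real $f\in\cO$, put
\[
 \varphi:=-\Pi_+(|g|^2\bar uf),\qquad\varphi_0:=\varphi/\bar g .
\]
Let $0<\tau<1$. We claim that there is a subspace of real functions $f\in\cO$, of codimension at most $K_\tau k$, on whose unit sphere
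\begin{align}
 \|\varphi_0+g\bar uf\|_2&\lesssim\tau, & \|\Pi_\cO(fv)-fv\|_2&\lesssim\tau,\label{t1}\\
 \|\Pi_+(\varphi^*Z)\|_2&\lesssim\tau, & \|g^{-1}\Pi_+(\varphi^*U)\|_2&\lesssim1.\label{t2}
\end{align}
Here $\Pi_\cO$ acts columnwise, and the implied constants do not depend on $\tau$.

Indeed, $O(k)$ linear conditions on $f$ ensure that $[\Pi_+,|g|^2]\bar uf=0$. Then $\varphi_0=-g\bar uf-g[\Pi_+,\bar u]f$, and both estimates \eqref{t1} follow from Lemma~\ref{lem:neg}. In particular, $\|\varphi_0\|_2\lesssim1$. The adjoint of $\Pi_+(\varphi^*Z)$ is $\Pi_-Z^*\varphi=-[\Pi_+,Z^*]\bar g\varphi_0$. Since $\varphi_0$ is linear in $f$, Lemma~\ref{lem:neg} gives the first estimate in \eqref{t2} on a further subspace. Another $O(k)$ conditions ensure that $\Pi_-U^*\varphi=\bar g\,\Pi_-U^*\varphi_0$, which gives the second.

\emph{Step 3: the curvature.} For such an $f$, choose the real direction defined by
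\[
 \dot c:=\ell\int\varphi^*c\Phi,\qquad\dot a:=-Q_{22}^{-1}c^\rT\dot c,\qquad c\Phi\dot\beta=L:=\sqrt\tau\,\Pi_\cO(fv).
\]
Then $\dot c+c\Phi\dot a=U\dot c$. By \eqref{proj}, \eqref{Z12} and $\Pi_+\varphi^*=0$,
\[
 Z_1=U\ell\,\Pi_+(\varphi^*Z)+L,\qquad
 Z_2=U\ell\,\big(\Pi_+(\varphi^*L)+\Pi_+(\varphi^*U)\,\ell\,\Pi_+(\varphi^*Z)\big).
\]
Thus $Z_1=\sqrt\tau fv+O(\tau)$ in $L^2$. Since $R_1$ is stable and $|gR_1|\lesssim1$, the estimates \eqref{t1}, \eqref{t2} give
\begin{equation}\label{curv}
 \langle R,Z_2\rangle=\langle\ell^\rT R_1,\varphi^*L\rangle+O(\tau)
 =\sqrt\tau\int uf^*\varphi+O(\tau)=-\sqrt\tau\,\|guf\|_2^2+O(\tau).
\end{equation}

As $v\cJ W^*=0$, we have $\|\cD(Z_1)\|_2\lesssim\tau$. Write $\cD(Z_1)=H-H^*$ as in Lemma~\ref{lem:res}(c), so that $\|H\|_2\lesssim\tau$, and apply Lemma~\ref{lem:cor}. In case (I), replace $L$ by $L+L'$. This changes $L$ by $O(\tau)$ and preserves \eqref{curv}. In case (II), write $H'=c\Phi\kappa'$ and add $(\kappa'c,\kappa'\delta)$ to $(\dot a,\dot\beta)$. This adds $H'W$ to $Z_1$, and adds
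\[
 U\dot c\Phi\kappa'W+H'\big(L+H'W-(I-U)\ell\,\Pi_+(\varphi^*Z)\big)
\]
to $Z_2$. The first term is orthogonal to $R$, because $RW^*=0$ by \eqref{gauge}. The second has $L^1$ norm $O(\tau)$. So \eqref{curv} is again preserved.

The corrected direction has $\cD(Z_1)=0$ and $\|Z_1\|_2^2\lesssim\tau$. Now \eqref{second} and \eqref{curv} imply $\|guf\|_2^2\lesssim\sqrt\tau$. Intersect the subspaces for the $r(p+m_2)$ entries $u$ and sum over these entries. By \eqref{RT},
\[
 \int|gR|^2|f|^2\lesssim\sqrt\tau\,\|f\|_2^2
\]
on a subspace of codimension at most $r(p+m_2)K_\tau k$. For a sufficiently small constant $\tau$, \eqref{low} forces this subspace to be zero. The real functions in $\cO$ form a space of dimension $q$, so $q\lesssim k$.

\emph{Step 4: the cost.} The inequality $q\lesssim\ln(2+1/\varepsilon)$, together with $\varepsilon\lesssim1$, gives $\varepsilon\lesssim\gamma^q$ for a constant $\gamma<1$. If $q$ exceeds a suitable constant, then $\|\Lambda\|_\infty\le(1+\rho_0)/2$ by \eqref{reg}. Completing the square in \eqref{gap} and using Lemma~\ref{lem:key}(a), we obtain
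\[
 \cE-\cE_*\lesssim\|R\|_2^2\lesssim\int_\mR\min(\varepsilon^2,\nu^{-2})\,\rd\nu\lesssim\varepsilon\lesssim\gamma^q .
\]
For the remaining orders, \eqref{main} follows from $\cE\lesssim1$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:res}}\label{app:res}

(a) We have $\int\Phi^*c^\rT\Lambda=-\Gamma$. On the imaginary axis, $\Phi a=s\Phi-I$ and $a^\rT\Phi^*=-s\Phi^*-I$. Hence $-\int\Phi^*c^\rT\Lambda c\Phi$ solves the Lyapunov equation \eqref{sym}, and so equals $\Xi$.

Replacing $R$ by $\cG$ does not change the integrals in \eqref{orth}. By \eqref{cost}, the term $ZS-T$ contributes the derivatives of $\cE$ in $\beta$, $c$ and $a$. By \eqref{PRf}, the term $\Lambda W\cJ$ contributes $-\Xi\beta\cJ-\Gamma\delta\cJ$, $\Gamma^\rT\Theta$ and $-\Xi\Theta$, respectively. So \eqref{orth} restates \eqref{sa}--\eqref{se}. Its second equality and \eqref{proj} give $\Pi_+(ZR^*)=0$, which proves the stability claim.

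(b) Pad $Z$ with zero columns if the other filter has more noise channels. By \eqref{PRf}, $\cD(E)+E\cJ E^*=0$. Multiply this by $\Lambda$, integrate the trace, and add the result to the increment of \eqref{cost}. This gives \eqref{gap}, since $\langle\cG,E\rangle=\langle R,E\rangle$. The pointwise bound follows from \eqref{tr} and $\pm i\cJ\preccurlyeq S$.

(c) Let $\Theta$ vary as the solution of the first equation in \eqref{PR}. Differentiation of \eqref{defect} gives $\cD(Z_1)=H-H^*$, where $H$ is $c\Phi$ times the derivative of $\Theta c^\rT+\beta\cJ\delta^\rT$. If $\cD(Z_1)=0$, this derivative vanishes by observability. The direction is then tangent to a smooth curve of PR filters. Along the curve, $E=tZ_1+t^2(Z_2+Z_1')+o(t^2)$, where $Z_1'$ is another first variation. By \eqref{orth}, $R$ is orthogonal to all first variations. So \eqref{second} follows from \eqref{gap}. \qed

\section{Proof of Lemma \ref{lem:mult}}\label{app:mult}

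We begin without assuming $M\succcurlyeq0$. Multiplying \eqref{sb} by $V$ gives $Mb_+=i\Gamma d_+$, and hence $M\kappa=i\Gamma$. Together with \eqref{sym} and the Lyapunov equation for $Q_{22}$, this yields
\begin{equation}\label{ML}
 (a-\kappa c)^*M+M(a-\kappa c)+c^\rT c=0 .
\end{equation}
If $Mv=0$, then \eqref{ML} gives first $cv=0$ and then $Mav=0$. Therefore
\begin{equation}\label{ker}
 \ker M\subset\ker Q_{22}.
\end{equation}
Since $M(b_+-\kappa d_+)=0$, it follows that $WV_0=\Upsilon d_+$. This is the first equality in \eqref{Ups}.

Now let $M\succcurlyeq0$. As $M+\overline M=2Q_{22}$, the two kernels in \eqref{ker} coincide. On the observable quotient, $M$ is positive definite, so $a-\kappa c$ is Hurwitz there by \eqref{ML}. The identities
\[
 \Upsilon^{-1}c\Phi=c(sI-a+\kappa c)^{-1},\qquad\Upsilon^{-1}-I=-\Upsilon^{-1}c\Phi\kappa
\]
show that $\Upsilon^{-1}$ is stable, and with \eqref{ML} they give the second equality in \eqref{Ups}. A product of two stable strictly proper functions has zero integral. Hence
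\[
 i\int\Lambda_0c\Phi=\int(\Upsilon^{-*}-I)\Upsilon^{-1}c\Phi=-\kappa^*M=i\Gamma^\rT .
\]
Thus $\Lambda_0$, $\Lambda_0^\sharp$ and $\Lambda$ are multiplier functions.

Let $\cG_0$ and $R_0$ correspond to $\Lambda_0$. The function
\[
 \cG_0V_0=\big((I+i\Lambda_0)\Upsilon-I\big)d_+=(\Upsilon^{-*}-I)d_+
\]
is antistable, so $R_0\Sigma_0=0$. Also $W\cJ\Sigma_0=I$. Write $\Lambda-\Lambda_0=H-H^*$ with $H$ stable and strictly proper. Then $H^\sharp=-H$ and $\int H^*c\Phi=0$. By \eqref{proj}, $H^*W$ is antistable, so $R=R_0+HW\cJ$ and $R\Sigma_0=H$. Since $R$ and $W$ are real, \eqref{gauge} follows.

Finally, $I+i\Lambda=(\Upsilon\Upsilon^*)^{-1}+i(H-H^*)\succcurlyeq(\|\Upsilon\|_\infty^{-2}-2\|\Sigma_0\|_\infty|R|)I$. The complex conjugate of this inequality at the opposite frequency is the same bound for $I-i\Lambda$. \qed

\section{Proof of Lemma \ref{lem:deg}}\label{app:deg}

Since $m_2/2>r$, there is a unit vector $v$ with $d_+v=0$. Then $Mb_+v=0$, so $b_+v$ is unobservable by \eqref{ker}. For $u\in\mC^q$, take
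\[
 \dot b:=2\Re\big(u(Vv)^*\big),\qquad\dot a:=-bJ_2\dot b^\rT\Theta^{-1},\qquad\dot c=0,\qquad\dot e=0 .
\]
This direction satisfies the linearization of \eqref{PR}. The range of $\dot a$ is unobservable, so $c\Phi$ is constant along the corresponding line. The second derivative along this line of the Lagrange function
\[
 \cE+\tfrac12\Tr\big(\Xi^\rT(a\Theta+\Theta a^\rT+\beta\cJ\beta^\rT)\big)+\Tr\big(\Gamma^\rT(\Theta c^\rT+\beta\cJ\delta^\rT)\big)
\]
is therefore $\Tr(Q_{22}\dot b\dot b^\rT-\Xi\dot bJ_2\dot b^\rT)=2u^*Mu$. The second-order necessary condition gives $M\succcurlyeq0$.

Suppose $Q_{22}$ is singular. Choose coordinates in which
\[
 a=\begin{bmatrix}a_1&0\\a_{21}&a_2\end{bmatrix},\qquad\beta=\begin{bmatrix}\beta_1\\\beta_2\end{bmatrix},\qquad c=[\,c_1\ \ 0\,],
\]
with a nonempty second block. Replace $a_2$ by $a_2-tI$ for small real $t$, let $\beta_2$ vary, and define $\Theta$ by the first equation in \eqref{PR}. This changes neither $Z$ nor the upper block of $\Theta c^\rT+\beta\cJ\delta^\rT$. The lower block is affine in $\beta_2$, with linear part
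\[
 \mathcal M_t(X)=X\cJ\delta^\rT+\int_0^\infty\re^{(a_2-tI)\tau}X\cJ\beta_1^\rT\re^{a_1^\rT\tau}c_1^\rT\,\rd\tau .
\]
In a complex basis which triangularizes $a_2$, this map is block triangular. Its diagonal blocks are right multiplications by $\cJ W(t-\lambda)^\rT$, where $\lambda$ runs over the eigenvalues of $a_2$. By Lemma~\ref{lem:mult}, $W\cJ$ has rank $r$ in the closed right half-plane. So $\mathcal M_t$ is onto.

For each small $t$, we can thus restore \eqref{PR} by a small change of $\beta_2$, and then add any small real element of $\ker\mathcal M_t$. All the resulting filters are close to the original one and have the same $Z$. They are therefore local minima, with the same $\Lambda$ and $R$. Subtracting their second equalities in \eqref{orth}, we find
\[
 \int RX^\rT\big((t-s)I-a_2^\rT\big)^{-1}=0
\]
for all $X\in\ker\mathcal M_t$, including complex $X$ by linearity.

Take $X=uv^\rT$, where $u$ is an eigenvector of $a_2$ with eigenvalue $\lambda$ and $W(t-\lambda)\cJ v=0$. Cauchy's formula gives $R(t-\lambda)v=0$. Hence the rational matrix formed by the rows of $R$ and $W\cJ$ has rank $r$ on a segment, and rank at most $r$ everywhere. On the imaginary axis, the rows of $R$ are thus combinations of the rows of $W\cJ$. By \eqref{gauge}, $R=0$. Lemma~\ref{lem:mult} then gives $\|\Lambda\|_\infty\le1$, and \eqref{gap} gives $\cE=\cE_*$. \qed

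\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

Steps 1 and 2 apply to any stationary filter with $Q_{22}\succ0$ and $\br(N)\le1$.

\emph{Step 1: integral bounds.} Pair \eqref{sc} with $c$ and \eqref{sb} with $b$, and use $\Theta c^\rT=-bJ_2d^\rT$. By \eqref{tr},
\[
 \Tr(cP_{22}c^\rT)-\Tr(FP_{12}c^\rT)=-\Tr(Q_{22}bb^\rT-\Xi bJ_2b^\rT)\le0 .
\]
The Cauchy--Schwarz inequality gives $\Tr(cP_{22}c^\rT)\le\Tr(FP_{11}F^\rT)$. Hence $\cE$, $|P_{12}c^\rT|$ and $\|Z\|_2=|Q_{22}^{1/2}\beta|$ are $O(1)$. Moreover,
\begin{equation}\label{cross}
 |Q_{22}^{-1/2}Q_{21}|+|Q_{22}^{1/2}P_{21}|\lesssim1 .
\end{equation}
For the first term, use $|Q_{22}^{-1/2}Q_{21}|^2\le\Tr\, Q_{11}=\|(F-c\Phi eC)\Phi_A\|_2^2$. For the second, put $C_0:=CP_{11}+DB^\rT$ and use
\[
 P_{21}=\int_0^\infty\re^{at}eC_0\re^{A^\rT t}\,\rd t,\qquad|Q_{22}^{1/2}\re^{at}e|\le|Q_{22}^{1/2}e| .
\]

By the Lyapunov equation for $P$, the stable part of the Hermitian function $WSW^*-dd^\rT$ is
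\[
 c\Phi eC\Phi_AP_{12}c^\rT+c\Phi(P_{22}c^\rT+bd^\rT).
\]
By \eqref{sa}, $Q_{22}P_{22}c^\rT=-\Xi bJ_2d^\rT-Q_{21}P_{12}c^\rT$, so $|Q_{22}^{1/2}P_{22}c^\rT|\lesssim1$. Therefore
\begin{equation}\label{L4}
 \|WSW^*-dd^\rT\|_2\lesssim1 .
\end{equation}

\emph{Step 2: a pointwise identity.} At $s=i\nu$, put $\Psi:=\Phi\beta$, $\langle\nu\rangle:=\sqrt{1+\nu^2}$, $\sigma:=|Q_{22}^{1/2}\Psi|$ and
\[
 \cH:=\Tr(Q_{22}\Psi S\Psi^*-\Xi\Psi\cJ\Psi^*).
\]
The Lyapunov equation for $P$ shows that $\Psi S\Psi^*$ is the sum of $\Phi eC\Phi_AP_{12}+\Phi P_{22}$ and its adjoint. Together with \eqref{defect} and \eqref{sa}, this gives
\[
 \cH=2\Re\,\Tr(P_{12}Q_{22}\Phi eC\Phi_A-Q_{12}\Phi P_{21}).
\]
The Sylvester equation for $P_{21}$ gives $\Phi P_{21}=(\Phi eC_0-P_{21})\Phi_A^*$. We have $|\Phi_A|\lesssim\langle\nu\rangle^{-1}$, and the entrywise real part of $\Phi_A$ is $O(\langle\nu\rangle^{-2})$. So \eqref{tr} and \eqref{cross} yield
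\[
 (1-\br(N))\,\sigma^2\lesssim\cH\lesssim\sigma\langle\nu\rangle^{-1}+\langle\nu\rangle^{-2}.
\]
If $\br(N)<1$, it follows that
\begin{equation}\label{hopf}
 \langle\nu\rangle\sigma+\cH\lesssim(1-\br(N))^{-1}.
\end{equation}
By the resolvent identity, at the point $z\in\mT$ corresponding to $i\nu$,
\[
 \int_\mT\frac{|Z(z')-Z(z)|^2}{|z'-z|^2}\,|\rd z'|=\pi\langle\nu\rangle^2\sigma^2 .
\]
Average the inequality $|Z(z_1)-Z(z_2)|^2\le2|Z(z')-Z(z_1)|^2+2|Z(z')-Z(z_2)|^2$ over $z'$ in the shorter arc between $z_1$ and $z_2$. Since $Z$ vanishes at $z=-1$, we conclude that $Z$ is uniformly H\"older whenever $1-\br(N)\gtrsim1$.

\emph{Step 3: case (I).} Let $\mu:=\|\Upsilon\|_\infty\ge1$. By \eqref{Ups}, $M\succcurlyeq\mu^{-2}Q_{22}$, so $\br(N)\le1-\mu^{-2}$. The contribution of $e$ to $\cH$ is nonnegative by \eqref{tr}. That of $b$ equals $|M^{1/2}\Phi b_+|^2+|\overline M^{1/2}\Phi\overline{b_+}|^2$. Thus \eqref{Ups} and \eqref{hopf} give, for every $\nu_0$,
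\[
 \frac1{2\pi}\int_\mR\frac{|I-\Upsilon(i\nu)^{-1}\Upsilon(i\nu_0)|^2}{(\nu-\nu_0)^2}\,\rd\nu=|M^{1/2}\Phi(i\nu_0)\kappa|^2\lesssim\mu^2 .
\]
Choose $\nu_0$ with $\|\Upsilon(i\nu_0)\|\ge\mu/2$. The numerator has mean $O(1)$ over $[\nu_0,\nu_0+\mu^{-2}]$. So $\|\Upsilon(i\nu)\|\gtrsim\mu$, and hence $|WSW^*|\gtrsim\mu^2$, on half of this interval. By \eqref{L4}, $\mu^4\mu^{-2}\lesssim1$. Thus $\mu\lesssim1$ and $1-\br(N)\gtrsim1$, so $Z$ and $\Upsilon$ are uniformly H\"older.

Next, $\|\Upsilon^{-1}-I\|_2^2=\Tr(\kappa^*M\kappa)\le2|Q_{22}^{1/2}\kappa|^2\lesssim1$. If $t$ is the least singular value of $\Upsilon$ at a frequency $\nu_1$, then $\|\Upsilon(i\nu)^{-1}\|^2\gtrsim(t^2+|\nu-\nu_1|)^{-1}$. Integration over $|\nu-\nu_1|\le1$ gives $\ln(1+t^{-2})\lesssim1$. Hence $\|\Upsilon^{-1}\|_\infty\lesssim1$. The assertions about $\Lambda$ and $\Sigma$ now follow from Lemma~\ref{lem:mult}.

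\emph{Step 4: case (II).} By \eqref{sa}, \eqref{sb} and \eqref{PR},
\[
 \int\Phi^*c^\rT(ZS-T)W^*=(\partial_b\cE)d^\rT+(\partial_a\cE)c^\rT=\Gamma J_d .
\]
So \eqref{LamII} is a real multiplier function, and $\br(N)\le\rho$ by Lemma~\ref{lem:res}(a). By Step 2, $Z$ is uniformly H\"older. Privalov's theorem states that the Riesz projection is bounded on the H\"older class \cite{Du}. Hence $\Lambda_+$ and $\Lambda$ are uniformly H\"older. The function $\cG W^*=(ZS-T)W^*+\Lambda J_d$ is antistable by construction, and so is $(\cG-R)W^*$. Thus $RW^*$ is antistable, stable and strictly proper, which means that it vanishes. This proves \eqref{gauge}.

In both cases, $\cG$ is uniformly H\"older, and so is $R$ by Privalov's theorem. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

We work in the variable $z$. The antistable functions $W^*$, $R^*$, $ZR^*$ and $\cG-R$ are analytic in the disc and uniformly H\"older on $\mT$. By the Hardy--Littlewood theorem \cite{Du}, they are uniformly H\"older in the closed disc. The functions $S$ and $T$ are analytic in a fixed annulus around $\mT$.

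Let $\varepsilon_0$ and $t$ be sufficiently small positive constants, and put $\mK:=\{z\in\mT:|R(z)|\le\varepsilon_0\}$. This set contains $z=-1$. Let $\mK_j$ be its open $jt$-neighbourhood in the metric $|\rd z|/|z|$, which is invariant under reflection in $\mT$.

\emph{Step 1: an analytic comparison function.} For $z$ in the closed disc near $\mK$, consider the algebraic equations
\begin{equation}\label{alg}
 \tilde ZS(z)-T(z)+\tilde\Lambda(\delta+\tilde Z)\cJ=(\cG-R)(z),\qquad(\delta+\tilde Z)\cJ W^*(z)=J_d
\end{equation}
for complex matrices $\tilde Z,\tilde\Lambda$. At $z\in\mT$, the pair $(Z(z),\Lambda(z))$ solves them with error $(R(z),0)$. The derivative at this pair is the linear map
\[
 (E,\Lambda')\mapsto(ES+\Lambda E\cJ+\Lambda'W\cJ,\ E\cJ W^*)
\]
between spaces of equal dimension. By \eqref{reg}, $\|\Lambda\|\le(1+\rho_0)/2$ on $\mT\cap\mK_5$. At such a point, an element of the kernel satisfies $\Tr(ESE^*+\Lambda E\cJ E^*)=0$. So $E=0$, and then $\Lambda'=0$ by \eqref{gauge}. This argument uses only closed conditions on the bounded matrices $S,S^{-1},\Lambda,W,\Sigma$. By compactness, the inverse of the derivative is $O(1)$.

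Fix $z_0\in\mK$. For $z$ within $5t$ of $z_0$, Newton's map for \eqref{alg}, with the derivative frozen at $z_0$, is a contraction of a ball of fixed radius about $(Z(z_0),\Lambda(z_0))$. Its fixed point lies within $O(\varepsilon_0+\sqrt t)$ of the centre. By uniqueness, the solutions for different $z_0$ agree. We obtain functions $\tilde Z,\tilde\Lambda$ which are uniformly H\"older on $\mK_4\cap\{|z|\le1\}$ and analytic in its interior.

On $\mT\cap\mK_4$, the differences $E:=Z-\tilde Z$ and $\Lambda':=\Lambda-\tilde\Lambda$ are $O(|R|)$ by the contraction estimate. They satisfy
\begin{equation}\label{diff}
 R=ES+\tilde\Lambda E\cJ+\Lambda'W\cJ,\qquad E\cJ W^*=0 .
\end{equation}
Multiplying the first equality by $\Sigma$ gives $|\Lambda'|\lesssim|E|$. Hence $|E|\asymp|R|$ there.

\emph{Step 2: reflection.} The function
\[
 h:=\Tr(ER^*)=\Tr(ZR^*)-\Tr(\tilde ZR^*)
\]
is analytic and $O(1)$ in $\mK_4\cap\{|z|<1\}$. The poles of the filter have cancelled, because $ZR^*$ is antistable. On $\mT\cap\mK_4$, \eqref{diff} gives
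\[
 \bar h=h_1-\Tr(\Lambda'E\cJ E^*),\qquad h_1:=\Tr(ESE^*+\Lambda E\cJ E^*)\asymp|E|^2,
\]
where $h_1$ is real-valued. Define $\vartheta:=\Tr(\Lambda'E\cJ E^*)/h_1$, with $\vartheta=0$ where $E=0$. Then $\vartheta=O(|R|)$, so $|\vartheta|\le1/2$.

The function $\vartheta$ is uniformly H\"older. Indeed, it is linear in $\Lambda'$ and depends smoothly on $E/|E|$, $S$ and $\Lambda$, while
\[
 |\Lambda'(z)|\,\left|\frac{E(z)}{|E(z)|}-\frac{E(z')}{|E(z')|}\right|\lesssim|E(z)-E(z')| .
\]
Extend $-\arg(1-\vartheta)$ to a uniformly H\"older real-valued function on $\mT$. By Privalov's theorem, it is the imaginary part of a function $\psi$ which is analytic in the disc, continuous up to $\mT$, and $O(1)$. Then $h_0:=h\re^{-\psi}$ is nonnegative on $\mT\cap\mK_4$. By Schwarz reflection,
\[
 h_0\ \text{is analytic and }O(1)\text{ in }\mK_4,\qquad h_0\asymp|R|^2\ \text{on }\mT\cap\mK_4 .
\]
Its zero at $z=-1$ is at least double, so $|R|\lesssim|z+1|=2\langle\nu\rangle^{-1}$. This proves (a).

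\emph{Step 3: the polynomial.} Each point of $\mK$ is joined by an arc in $\mK$ to a point where $|R|=\min(\varepsilon,\varepsilon_0)$. Apply the three circles theorem to a chain of $O(1)$ discs along this arc. It shows that $\sup|h_0|\ge\re^{-O(k)}$ on each disc of radius $t/2$ centred in $\mK$. By Jensen's inequality, $h_0$ has $O(k)$ zeros in $\mK_2$.

These zeros form pairs $(z_j,1/\bar z_j)$, since the zeros on $\mT$ have even multiplicity. Put $\chi_1:=\prod_j(z-z_j)(z^{-1}-\bar z_j)$, with one factor for each pair. By the maximum principle, $|h_0/\chi_1|\le\re^{O(k)}$ in $\mK_3$. The quotient has no zeros in $\mK_2$, so Harnack's inequality gives $h_0/\chi_1\ge\re^{-O(k)}$ on $\mK$.

If $\mK=\mT$, a symmetric truncation of the Laurent series of $h_0/\chi_1$ at degree $O(k)$ has relative error at most $1/2$ on $\mT$. Let $\chi$ be its product with $\chi_1$.

If $\mK\ne\mT$, then $k\asymp1$ and $\chi_1\asymp|R|^2$ on $\mK$. We have $h_0\gtrsim1$ on $(\mT\cap\mK_4)\setminus\mK$, and $h_0'=O(1)$ in $\mK_3$. So the zeros $z_j$ are at distance $\gtrsim1$ from $\mT\setminus\mK$, and $\chi_1\asymp1\asymp|R|^2$ on that set. Let $\chi:=\chi_1$.

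Since $|R(\bar z)|=|R(z)|$, in both cases we may replace $\chi$ by $\chi(z)+\chi(1/z)$, which has real coefficients. This proves (b).

\emph{Step 4: the Hankel operator.} Estimating each linear factor of the polynomial $1/g$ gives
\begin{equation}\label{gin}
 |g(z)|\le\re^{O(k)}\min_\mT|g|\le\re^{O(k)}\quad(|z|\le\re^{-t}),\qquad
 |g(z)|\le2^{O(k)}\big|g(z/|z|)\big|\quad(0<|z|\le1).
\end{equation}
A bounded analytic function in the disc has zero Hankel operator. A polynomial in $1/z$ of degree $O(k)$ has a Hankel operator of rank $O(k)$. It therefore suffices to write $gZ$ on $\mT$ as a sum of two such functions and a function which is $O(1)$.

If $\mK=\mT$, write $gZ=gE+g\tilde Z$, where $|gE|\lesssim1$. By \eqref{gin} on the circle $|z|=\re^{-t}$, the coefficient of $z^{-j}$ in $g\tilde Z$ is at most $\re^{O(k)-jt}$. Beyond a suitable degree $O(k)$, these terms sum to $O(1)$.

If $\mK\ne\mT$, then $k\asymp1$. Take a smooth cutoff $\upsilon$ with gradient $O(1)$, equal to one on $\mK_1$ and supported in $\mK_2$. The function $g(Z-\upsilon\tilde Z)$ is $O(1)$ on $\mT$, since it equals $gE$ on $\mK$ and $g=O(1)$ on $\mT\setminus\mK$. At a point of the disc where $\bar\partial\upsilon\neq0$, either $|z|\le\re^{-t}$ or $z/|z|\notin\mK$. By \eqref{gin}, $\bar\partial(\upsilon g\tilde Z)=g\tilde Z\,\bar\partial\upsilon=O(1)$ in the disc. Subtracting the Cauchy transform of this function, which is continuous and $O(1)$, makes $\upsilon g\tilde Z$ analytic in the disc. This proves (c). \qed

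\end{document}
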